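# Parsimonious Labeling with Diameter Diversities on Minor-Closed Hypergraph Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In parsimonious labeling, each clique of a random field pays for the diversity of its labels. The published guarantees for the main special cases grow linearly with the smaller of the clique size and the number of labels. We determine the minor-closed classes of hypergraphs on which this growth can be avoided.

On every such class, except the class of all hypergraphs, we give a graph-cuts algorithm with a constant multiplicative bound for three potentials: the $P^n$ Potts model, the hierarchical $P^n$ Potts model with fixed separation $r>1$, and the diameter of the truncated linear metric. For planar incidence graphs the bounds are 16, 160 (for $r=2$) and 19. For the diameter of an arbitrary metric on $k$ labels, the expected bound is $O(\log k)$. The constants depend on the class, but not on the clique sizes, weights or unary potentials.

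With non-negative unary potentials and an extra factor $1+\varepsilon$, the algorithm runs in polynomial time, with an exponent that depends on the class. Together with a known hardness result, this gives a dichotomy under the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$. We obtain similar bounds for pairwise fields with disjoint superpixel cliques that satisfy an isoperimetric condition.

## 1. Introduction

High-order potentials let a random field ask a large set of pixels to take similar labels. Dokania and Kumar [6] formalized this as *parsimonious labeling*, where the unary potentials are arbitrary and each clique pays a diversity of its label set. Their principal case is the diameter diversity. They minimize it through the hierarchical $P^n$ Potts model, for which they prove the multiplicative bound $\frac r{r-1}\min(M,k)$. Here $M$ is the largest clique size and $k$ is the number of labels.

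This guarantee is weakest for the large cliques that motivate the model. On arbitrary hypergraphs the loss is unavoidable under the Unique Games Conjecture [23]. However, the hard instances are high-dimensional simplex lattices, and the existing algorithm also fails on much simpler structures.

For example, take one $P^n$ Potts clique of weight 1 on the variables $1,\dots,M$, with labels $0,\dots,M$. Let variable $i$ pay $1/2$ for label $0$, nothing for label $i$, and $M$ for any other label. The all-zero labeling is a local minimum of $\alpha$-expansion with energy $M/2$, while the optimum is at most 1. It is therefore natural to ask which clique structures really force the loss.

We answer this question for minor-closed classes. A constant bound is possible as soon as the class omits a single hypergraph. The parameter that replaces clique size is the *minor density*, which is always below $M$ and is at most 2 for planar incidence graphs, however large the cliques are.

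The factor $M$ arises because the usual analysis pays for a clique once for every region of the optimal labeling that the clique touches. Our algorithm also computes labelings in which a few cliques are *released*, meaning that their potentials are ignored. It then fuses these labelings in several rounds. All the regions around a heavy clique can thus change labels in one move, which pays for that clique once. Bounded minor density ensures that it suffices to release a constant number of cliques at a time.

## 2. Related Work

For pairwise energies, the Potts model has a bound of 2 [1, 15], the truncated linear metric has a constant bound [12], and general metrics have a bound of $O(\log k)$ [8, 15]. The last is optimal under the Unique Games Conjecture [14, 20].

Kohli et al. [16] showed that expansion moves for the $P^n$ Potts model are graph cuts. The bounds for these moves [11], for convex relaxation [3], for hierarchical moves [6] and for range moves [25] all grow with the clique size. Mirzakhani and Vondrák [23] proved a matching hardness result for the $P^n$ Potts model, using the reduction of [7]. A proof of the Unique Games Conjecture has been announced [24]. We keep it as an explicit hypothesis, and our algorithmic results do not need it.

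Approximation schemes are known for several valued constraint problems on planar and sparse graphs [9, 22]. There, sparsity is imposed on the graph that joins any two variables sharing a clique, which forces the cliques to be small.

Several of our ingredients come from earlier work. Fusing labelings is the subject of [18], and fusing them along a label tree is due to Kumar and Koller [17] and, for cliques, to [6]. Sparsity after contraction underlies the planar node-weighted Steiner tree algorithm of [4]. Our count of distinct neighborhoods follows Gajarský et al. [10], and the randomly shifted label intervals follow [12]. Our contribution is the cascade of released cliques and its analysis for arbitrary weights.

## 3. Preliminaries

**The labeling problem.** A hypergraph $H=(\mathcal V,\mathcal C)$ consists of $N$ variables and a family of subsets called cliques, with repetitions allowed. A labeling $\mathbf x$ assigns to each variable a label from a set $\mathcal L$ of size $k\ge2$. Its energy is

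$$E(\mathbf x)=\sum_{i\in\mathcal V}\theta_i(x_i)+\sum_{c\in\mathcal C}w_c\,\delta(\mathbf x_c),\qquad w_c\ge0,$$

where $\delta(\mathbf x_c)$ is the value of a diversity [2] on the set of labels used in $c$. We write $\theta(\mathbf x)$ for the first sum and $w(X)$ for the total weight of a set $X$ of cliques.

**Diameter diversities.** Throughout, $\delta(\Gamma)=\max_{a,b\in\Gamma}d(a,b)$ for a metric $d$ on $\mathcal L$. Three cases receive special treatment.

- By the *$P^n$ Potts model* we mean the uniform metric, so $\delta(\Gamma)=1$ whenever $|\Gamma|\ge2$.
- The *hierarchical $P^n$ Potts model* uses the path metric of an $r$-HST. This is a rooted tree whose leaves are the labels. All edges from a node $p$ to its children have the same length $e_p>0$, and these lengths fall by a factor of at least $r>1$ at each level. We put $\rho=r/(r-1)$.
- The *truncated linear diameter* has $\mathcal L=\{1,\dots,k\}$ and $\delta(\Gamma)=\min(\max\Gamma-\min\Gamma,\,T)$, for an integer $1\le T\le k$.

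**$\alpha$-expansion.** An expansion move gives one label $\alpha$ to any chosen set of variables. Suppose that each clique $c$ costs $\gamma_{c,a}$ when all its variables take label $a$, and costs $\gamma_c^{\max}\ge\max_a\gamma_{c,a}$ otherwise. Then one minimum cut finds the best move for a given $\alpha$ [16].

**Multiplicative bound.** An algorithm has multiplicative bound $B$ if its output $\hat{\mathbf x}$ satisfies

$$E(\hat{\mathbf x})\le\theta(\mathbf z)+B\sum_cw_c\,\delta(\mathbf z_c)$$

for every labeling $\mathbf z$. For a randomized algorithm, the left side is replaced by its expectation. Such bounds refer to running $\alpha$-expansion to convergence. Section 5.3 deals with running time.

## 4. Minors of a Clique Structure

**Definition 1.** A *minor* of a hypergraph is obtained by any sequence of the following operations:

- deleting a clique or a variable;
- removing a variable from one clique;
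- *contracting* a clique, which merges its variables into one and discards the clique.

The *density* of a nonempty hypergraph is $\sum_c|c|\,/\,(|\mathcal V|+|\mathcal C|)$. The *minor density* $\nabla(H)$ is the largest density of a minor of $H$.

Deleting a clique corresponds to giving it weight zero, and contracting it corresponds to giving it infinite weight. A class is *minor-closed* if it contains all minors of its members. It is *proper* if it omits some hypergraph.

**Examples.** Taking minors never enlarges a clique, so $\nabla(H)<M$. In particular, every pairwise model has $\nabla<2$, whatever its graph.

The *incidence graph* of $H$ is the bipartite graph that joins each clique to its variables. The operations above produce graph minors of it. Hence the hypergraphs whose incidence graphs exclude a fixed graph minor form a proper minor-closed class, and this class can contain arbitrarily large cliques. A simple bipartite planar graph has at most twice as many edges as vertices, so a planar incidence graph gives $\nabla\le2$.

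**Proposition 1.** *The minor density is bounded on every proper minor-closed class.*

The proof is in Appendix A.6.

## 5. The Cascaded Move Making Algorithm

The algorithm takes an integer parameter $D\ge1$. Its bounds involve the constants

$$a_1=1,\qquad a_2=2D,\qquad a_j=2D+\binom{4D}{j-1}\quad(j\ge3),$$

$$\kappa=\kappa_D=1+D(D+1)+\sum_{j=1}^Dj\,a_j .$$

Thus $\kappa_2=16$ and $\kappa_D=2^{O(D)}$.

### 5.1. The Algorithm for the Hierarchical $P^n$ Potts Model

**Fusion with released cliques.** Let $\mathcal Y=(\mathbf y^1,\mathbf y^2,\dots)$ be a list of labelings, called proposals. Suppose that together they use a label set of diversity at most $\Delta$. A vector $\mathbf t$ of indices defines the labeling $y_i=y_i^{t_i}$. For a set $F$ of released cliques, define

$$\bar E_F(\mathbf t)=\sum_i\theta_i(y_i^{t_i})+\sum_{c\notin F}w_c\,\bar\delta_c(\mathbf t),\qquad
\bar\delta_c(\mathbf t)=\begin{cases}\delta(\mathbf y^a_c)&\text{if }t_i=a\text{ for all }i\in c,\\ \Delta&\text{otherwise.}\end{cases}$$

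This energy has the form required by [16]. The routine $\mathrm{Fuse}(\mathcal Y,F,\Delta)$ runs $\alpha$-expansion on it and returns the labeling defined by the final $\mathbf t$.

> **Algorithm 1: $\mathrm{Cascade}(\mathcal Y,\Delta)$**
>
> 1. Set $\mathcal Y_{D+1}=\mathcal Y$.
> 2. For $\ell=D,D-1,\dots,0$, compute $\mathbf y^{\ell,F}=\mathrm{Fuse}(\mathcal Y_{\ell+1},F,\Delta)$ for every $F\subseteq\mathcal C$ with $|F|\le D+\ell$. Let $\mathcal Y_\ell$ be the list of these labelings.
> 3. Return the labelings $\mathbf y^{0,F}$ for $|F|\le D$.

**Label trees.** A *label tree* is a rooted tree in which each node $p$ carries a label set $\mathcal L^p$. The root carries $\mathcal L$, and the children of $p$ partition $\mathcal L^p$. Each internal node has a positive scale $\Delta_p\ge\delta(\mathcal L^p)$, with $\Delta_q\le\Delta_p/r$ for every internal child $q$.

An $r$-HST is a label tree with $\Delta_p=2\rho e_p$. For the $P^n$ Potts model we use a star with $\Delta_{\rm root}=1$.

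> **Algorithm 2: Cascaded move making**
>
> 1. At each leaf $q$, let $\mathbf x^{q,F}$ be the constant labeling with the label of $q$, for all $|F|\le D$.
> 2. Visit the internal nodes from the bottom up. At $p$, run Cascade with scale $\Delta_p$ on all the labelings of its children. Call the outputs $\mathbf x^{p,F}$.
> 3. Return $\hat{\mathbf x}=\mathbf x^{{\rm root},\emptyset}$.

**Multiplicative bound.**

**Theorem 1.** *Let $\nabla(H)\le D$. Algorithm 2 has multiplicative bound $\kappa$ for the $P^n$ Potts model and $\kappa\rho(1+D\rho)$ for the hierarchical $P^n$ Potts model.*

The proof is in Appendices A.1–A.4.

### 5.2. The Algorithm for Other Diameter Diversities

**Truncated linear diameter.** For each shift $\sigma\in\{0,\dots,T-1\}$, separate labels $l$ and $l+1$ whenever $l\equiv\sigma\pmod T$. Use the label tree whose root has scale $T$ and has the resulting intervals as its leaves.

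In step 1 of Algorithm 2, let $\mathbf x^{q,F}$ instead be an exact minimizer, over labelings with values in $\mathcal L^q$, of the energy with the cliques of $F$ omitted. Return the best output over all shifts.

Each exact minimization is one graph cut. Indeed, encode $x_i$ by Ishikawa's chain of bits $b_{i,l}=[x_i>l]$ [13]. Inside an interval,

$$\delta(\mathbf x_c)=\sum_l\Big(\max_{i\in c}b_{i,l}-\min_{i\in c}b_{i,l}\Big),$$

which is a sum of binary $P^n$ Potts terms.

**Arbitrary metrics.** We run Algorithm 2 on a random label tree of the kind introduced in [8]. Appendix A.4 gives the construction.

**Theorem 2.** *Let $\nabla(H)\le D$. These algorithms have multiplicative bound $\kappa+D+1$ for the truncated linear diameter, and expected multiplicative bound $32\kappa(1+2D)(1+3\ln k)$ for any diameter diversity.*

The proof is in Appendix A.4.

### 5.3. Running Time and the Dichotomy

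Since $\alpha$-expansion need not converge quickly, we stop it early.

**Theorem 3.** *Suppose that the input is rational and the unary potentials are non-negative. For every $\varepsilon>0$, each bound $B$ in Theorems 1 and 2 gives an algorithm with $E(\hat{\mathbf x})\le(1+\varepsilon)B\min E$, in expectation in the randomized case. Its running time on inputs of length $n$ is $n^{O(D)}\mathrm{poly}(1/\varepsilon)$.*

**Theorem 4.** *Let $\mathcal H$ be a minor-closed class of hypergraphs. Consider the $P^n$ Potts model, the hierarchical $P^n$ Potts model with fixed $r>1$, or the truncated linear diameter. The labels, weights and non-negative unary potentials are part of the input.*

1. *If $\mathcal H$ is proper, the problem has a polynomial-time constant-factor approximation on $\mathcal H$.*
2. *Otherwise it has none, assuming the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$.*

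Part 2 is the hardness result of [23]. The proofs are in Appendices A.5 and A.6.

## 6. Superpixel Models

The real-data experiments of [6] combine pairwise edges with one clique per superpixel. Such models need not have small minor density, because many regions can run through the same superpixels. The cascade still works when the superpixels are well connected internally.

Let $\mathcal C$ consist of a partition of $\mathcal V$ into superpixels, together with any set of pairwise edges. For a subset $A$ of a superpixel $S$, let $\mathrm{out}(A)$ be the weight of the edges from $A$ to $\mathcal V\setminus S$. Let $\mathrm{cut}(A)$ be the weight of the edges from $A$ to $S\setminus A$.

**Definition 2.** The model is *$K$-linked* if, for every superpixel $S$ and every $A\subseteq S$,

$$\min\{\mathrm{out}(A),\mathrm{out}(S\setminus A)\}\le K\,\mathrm{cut}(A).$$

Conditions of this kind are familiar from Räcke's graph decompositions [26]. The weights of the superpixel cliques are unrestricted, and the graph need not be planar.

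**Theorem 5.** *On a $K$-linked model, Theorems 1–3 hold with $D=2$ and without any assumption on $\nabla$, after each bound is multiplied by $1+2K$.*

*A 4-connected grid with edge weights in $[1,W]$ and rectangular superpixels of aspect ratio at most $\lambda$ is $(1+\lambda)W$-linked, whatever the size of the superpixels.*

The proof is in Appendix A.7.

## 7. Discussion

For diameter diversities, the dependence on clique size can be removed on every proper minor-closed class. Two restrictions in this result are necessary. First, the factor $\log k$ in Theorem 2 cannot be removed for $D=2$ under the Unique Games Conjecture, since that case includes all of metric labeling [14, 20]. Second, general diversities admit no constant factor unless $\mathrm P=\mathrm{NP}$, since a single clique with $\delta(\Gamma)=|\Gamma|-1$ already encodes set cover [5].

Three questions remain open. Our bound is exponential in $D$, while [23] only rules out ratios below $D-1$. The algorithm enumerates sets of up to $2D$ cliques, so a practical version would have to choose them selectively; we report no experiments. Finally, Theorem 5 gives no constant for superpixels of arbitrary shape with arbitrary edge weights.

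## Appendix A. Proof of Theorems

**Notation.** For $A\subseteq\mathcal V$, put

$$E_A(\mathbf x)=\sum_{i\in A}\theta_i(x_i)+\sum_{c\subseteq A}w_c\,\delta(\mathbf x_c).$$

Let $\partial A$ be the set of cliques that meet $A$ but are not contained in it. Let $F(A)$ consist of the $D$ heaviest cliques of $\partial A$, or all of them if there are fewer.

We use the following *summation rule*. List a set $X$ of cliques as $c_1,c_2,\dots$ by non-increasing weight. Suppose that each item in some collection is charged the weight of one clique, and that for every $m$ at most $am$ items are charged to $c_1,\dots,c_m$. Then the total charge is at most $a\,w(X)$. To see this, write $w_{c_i}=\sum_{m\ge i}(w_{c_m}-w_{c_{m+1}})$, with weight zero past the end of the list, and exchange the sums.

### A.1. Sparse Families of Regions

Let $\mathcal R$ be a family of disjoint nonempty sets of variables, called *regions*. A *hub* of $\mathcal R$ is a clique that meets some region and is contained in none. For a set $Y$ of hubs, let $Y(R)$ denote those that meet $R$.

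We call $\mathcal R$ *sparse* if the following hold for every set $Y$ of hubs.

- **(S1)** $\sum_{R\in\mathcal R}\max(|Y(R)|-D,\,0)\le D|Y|$.
- **(S2)** Let $1\le j\le D$. If each region $R$ picks at most one $j$-element subset of $Y(R)$, then at most $a_j|Y|$ distinct sets are picked.

Subfamilies of a sparse family are sparse. If $X$ is the set of all hubs, then $X(R)=\partial R$. Applying (S1) to the $m$ heaviest hubs for every $m$, the summation rule gives

$$\sum_{R\in\mathcal R}w(\partial R\setminus F(R))\le D\,w(X).\tag{1}$$

A region is *connected* if the cliques contained in it connect all its variables.

**Lemma 1.** *If $\nabla(H)\le D$, every family of disjoint connected regions is sparse.*

*Proof.* Contract the cliques inside the regions, so that each region becomes one variable. Delete all other variables and all cliques outside $Y$. Call this minor $H_Y$.

For (S1), keep only the regions with $|Y(R)|>D$, and suppose that there are $n$ of them. The density bound gives $\sum|Y(R)|\le D(n+|Y|)$, where the sum is over these regions. This is (S1).

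Condition (S2) is trivial for $j=1$. For $j\ge2$, we build a simple graph $J$ on $Y$. Go through the distinct picked sets one at a time. If the current set contains a pair that is not yet an edge, add one such pair, and assign it to a region that picked the set. Distinct edges are assigned to distinct regions.

We claim that a subgraph of $J$ with vertex set $Y'$ has at most $2D|Y'|$ edges. Split $Y'$ into $Y_1$ and $Y_2$ so that at least half of these edges cross. In $H_Y$, keep only the cliques of $Y'$ and the regions assigned to crossing edges. Remove each such region from all cliques except the two ends of its edge. The cliques of $Y_1$ are now disjoint. Contract the nonempty ones and delete the others. The resulting minor has at most $|Y'|$ variables and cliques in total, and it has one incidence for each crossing edge. Hence at most $D|Y'|$ edges cross, which proves the claim.

Every nonempty subgraph of $J$ therefore has a vertex of degree at most $4D$. Removing such vertices one by one shows that $J$ has at most $\binom{4D}{j-1}|Y|$ complete subgraphs on $j$ vertices. Each picked set either added an edge or spans a complete subgraph. When $j=2$, every picked set added an edge. This proves (S2). ∎

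### A.2. The Cascade

**Lemma 2.** *Let $\mathcal R$ be a sparse family with union $A$ and hub set $X$. Choose a proposal $\mathbf y^R\in\mathcal Y$ for each region $R$. For every $F\subseteq\partial A$ with $|F|\le D$, the output of $\mathrm{Cascade}(\mathcal Y,\Delta)$ satisfies*

$$E_A(\mathbf y^{0,F})\le\sum_{R\in\mathcal R}E_R(\mathbf y^R)+\kappa\,\Delta\,w(X\setminus F).$$

*Proof.* Order $X\setminus F$ by non-increasing weight, breaking ties in a fixed way. The *list* of a region consists of the hubs in $X\setminus F$ that meet it, in this order. For $0\le\ell\le D$, let $P_\ell(R)$ be the set of the first $\ell$ hubs in the list of $R$, or the whole list if it is shorter. Put

$$\mathbf v^{\ell,R}=\mathbf y^{\ell,\,F\cup P_\ell(R)}\quad(0\le\ell\le D),\qquad\mathbf v^{D+1,R}=\mathbf y^R.$$

For $\ell\le D$, an *$\ell$-group* is the union of all regions with a given value of $P_\ell$. The $(D+1)$-groups are the individual regions. All regions in an $(\ell+1)$-group $G$ share the same set $P=P_\ell(R)$, the same $\mathbf v^{\ell,R}$, and the same $\mathbf v^{\ell+1,R}$.

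*One move.* Take the local minimum of $\bar E_{F\cup P}$ that defines $\mathbf v^{\ell,R}$. Consider the expansion move that gives all of $G$ the proposal $\mathbf v^{\ell+1,R}$. Its effect on the cliques is as follows.

- Cliques disjoint from $G$ are unaffected.
- A clique inside a region of $G$ is not released, because $F\cup P$ contains only hubs. It costs at least $w_c\delta(\mathbf v_c^{\ell,R})$ before the move and exactly $w_c\delta(\mathbf v_c^{\ell+1,R})$ after it.
- Every other clique that meets $G$ is a hub. Its cost rises by at most $w_c\Delta$, and does not change if it is released.

The move cannot lower the energy, so

$$\sum_{R\subseteq G}E_R(\mathbf v^{\ell,R})\le\sum_{R\subseteq G}E_R(\mathbf v^{\ell+1,R})+\Delta\,w\big(X(G)\setminus(F\cup P)\big).\tag{2}$$

Let $W_\ell$ be the sum of $w(X(G)\setminus(F\cup P))$ over all $(\ell+1)$-groups. Summing (2) over the groups and over $\ell=0,\dots,D$ gives

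$$\sum_RE_R(\mathbf y^{0,F})\le\sum_RE_R(\mathbf y^R)+\Delta\sum_{\ell=0}^DW_\ell.\tag{3}$$

*Counting the payments.* For $1\le j\le D$, let $Z_j$ be the sum, over the distinct $j$-element sets of the form $P_j(R)$, of the weight of the last member. Let $Q$ be the sum of $w_c$ over the pairs $(R,c)$ in which $c$ comes after position $D$ in the list of $R$.

Consider a pair $(G,c)$ counted in $W_\ell$, and choose a region $R\subseteq G$ that meets $c$. Then $c$ has some position $j>\ell$ in the list of $R$. If $j>D$, charge the pair to $(R,c)$. Otherwise charge it to $P_j(R)$. This set determines $c$ as its last member, and determines $G$ through its first $\ell+1$ members. The charging is thus injective, so $W_\ell\le Q+\sum_{j=\ell+1}^DZ_j$. Therefore

$$\sum_{\ell=0}^DW_\ell\le(D+1)Q+\sum_{j=1}^Dj\,Z_j.$$

Let $Y$ consist of the first $m$ hubs of $X\setminus F$. By (S1), at most $Dm$ of the pairs in $Q$ have their hub in $Y$. A set $P_j(R)$ whose last member is in $Y$ is contained in $Y(R)$, so by (S2) there are at most $a_jm$ such sets of size $j$. The summation rule gives

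$$Q\le D\,w(X\setminus F),\qquad Z_j\le a_j\,w(X\setminus F).$$

Hence $\sum_\ell W_\ell\le(\kappa-1)\,w(X\setminus F)$.

Finally, the terms of $E_A$ missing from the left side of (3) belong to hubs contained in $A$. These hubs are not in $F$, and each costs at most $w_c\Delta$. Adding them proves the lemma. ∎

### A.3. From One Cascade to a Label Tree

Fix a label tree and a labeling $\mathbf z$, and put $\mathcal V^p=\{i:z_i\in\mathcal L^p\}$.

A *region system* gives each node $p$ a partition $\mathcal R_p$ of $\mathcal V^p$. We require that $\mathcal R_{\rm root}=\{\mathcal V\}$ and that each region of a child lies in a region of its parent. The system is *sparse* if the regions of every antichain of non-root nodes together form a sparse family.

A clique is *split at* an internal node $p$ if it lies in a region of $p$ but in no region of a child of $p$. This happens at no more than one node. Put $s(c)=\Delta_p$ if $c$ is split at $p$, and $s(c)=0$ if $c$ is never split.

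**Lemma 3.** *For a sparse region system, and any leaf labelings $\mathbf x^{q,F}$ with values in $\mathcal L^q$, the output of Algorithm 2 satisfies*

$$E(\hat{\mathbf x})\le\sum_{\text{leaves }q}\ \sum_{R\in\mathcal R_q}E_R(\mathbf x^{q,F(R)})+\kappa(1+D\rho)\sum_cw_c\,s(c).$$

*If the root is the only internal node, the factor $1+D\rho$ can be dropped.*

*Proof.* Let $A$ be a region of an internal node $p$. Apply Lemma 2 to the child regions inside $A$, with $F=F(A)$ and with $\mathbf y^R=\mathbf x^{q,F(R)}$ for $R\in\mathcal R_q$. The hubs are the cliques of $\partial A$ and the cliques inside $A$ that are split at $p$.

Sum these inequalities over all $p$ and $A$. The energy terms telescope, and $F(\mathcal V)=\emptyset$. We find that $E(\hat{\mathbf x})$ exceeds the leaf sum by at most $\kappa\sum_cw_cs(c)+\kappa\Psi$, where

$$\Psi=\sum_{\substack{p\text{ internal}\\ p\ne\text{root}}}\Delta_p\sum_{A\in\mathcal R_p}w(\partial A\setminus F(A)).$$

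This sum is empty if the root is the only internal node.

For an integer $j$, the non-root internal nodes with $r^{j-1}<\Delta_p\le r^j$ form an antichain. A hub $c$ of their regions meets a region of some such $p$ without being contained in it. It is therefore split at a proper ancestor of $p$, so $s(c)\ge r\Delta_p>r^j$. By (1),

$$\Psi\le D\sum_jr^j\,w\big(\{c:s(c)>r^j\}\big)\le D\rho\sum_cw_c\,s(c).\qquad∎$$

### A.4. Proofs of Theorems 1 and 2

For a nonempty label set $\Gamma$, let $p$ be the lowest node with $\Gamma\subseteq\mathcal L^p$. Put $u(\Gamma)=\Delta_p$ if $p$ is internal, and $u(\Gamma)=0$ if it is a leaf.

For each non-root node $p$, let $\mathcal R_p$ consist of the connected components of $\mathcal V^p$, using only the cliques contained in $\mathcal V^p$. This region system is sparse by Lemma 1. A clique contained in $\mathcal V^p$ lies in one region of $p$, so

$$s(c)=u(\mathbf z_c).\tag{4}$$

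When the leaves are single labels, the leaf sum in Lemma 3 equals $\theta(\mathbf z)$.

**Theorem 1.** For the $P^n$ Potts model we have $u=\delta$, and the root is the only internal node. This gives the bound $\kappa$.

In an $r$-HST, suppose that the lowest node $p$ containing $\Gamma$ is internal. Then $\Gamma$ meets two children of $p$, so $\delta(\Gamma)\ge2e_p$. Thus $u\le\rho\delta$, and Lemma 3 gives the bound $\kappa\rho(1+D\rho)$. ∎

**Theorem 2, truncated linear diameter.** Let $R$ be a region of a leaf $q$. Replacing $\mathbf x^{q,F(R)}$ by $\mathbf z$ on $R$ gives another labeling with values in $\mathcal L^q$. Since $\mathbf x^{q,F(R)}$ is an exact minimizer with $F(R)$ omitted,

$$E_R(\mathbf x^{q,F(R)})\le E_R(\mathbf z)+T\,w(\partial R\setminus F(R)).$$

The hubs of the leaf regions are exactly the cliques with $s(c)=T$. Hence (1) and Lemma 3 give

$$E(\hat{\mathbf x})\le E(\mathbf z)+(\kappa+D)\sum_cw_c\,s(c).\tag{5}$$

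Exactly $\delta(\Gamma)$ of the $T$ shifts separate a label set $\Gamma$. The average of $u(\Gamma)$ over the shifts is therefore $\delta(\Gamma)$. By (4) and (5), the best shift has bound $\kappa+D+1$.

**Theorem 2, arbitrary metrics.** We use the following result of Mendel and Naor [21, Lemma 3.1], in which $B(a,t)$ is the closed ball of radius $t$ around $a$. For every $\Delta>0$ there is an efficiently sampled random partition of $\mathcal L$ into parts of diameter at most $\Delta$ such that, for all $a$ and all $0<t\le\Delta/8$,

$$\Pr[B(a,t)\text{ lies in one part}]\ge\left(\frac{|B(a,\Delta/8)|}{|B(a,\Delta)|}\right)^{16t/\Delta}.$$

Draw such a partition $\Pi_j$ for each $\Delta=2^j$, using the trivial partition once $2^j\ge\delta(\mathcal L)$. Let $\Pi'_j$ be the common refinement of all $\Pi_i$ with $i\ge j$. The distinct parts of these refinements form a tree under inclusion. Give each non-singleton part the scale $2^j$, where $j$ is least such that the part belongs to $\Pi'_j$. This is a label tree with $r=2$.

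If $u(\Gamma)=2^{j+1}$, then $\Pi_j$ separates $\Gamma$. Put $t=\delta(\Gamma)>0$ and choose $a\in\Gamma$, so that $\Gamma\subseteq B(a,t)$. The scales with $2^j<8t$ contribute at most $32t$ to $\mathbb E\,u(\Gamma)$. For the others we use $1-e^{-x}\le x$, and obtain

$$\mathbb E\,u(\Gamma)\le32t+\sum_j2^{j+1}\,\frac{16t}{2^j}\ln\frac{|B(a,2^j)|}{|B(a,2^{j-3})|}\le32t\,(1+3\ln k).$$

Lemma 3 with $\rho=2$, together with (4), completes the proof. ∎

### A.5. Proof of Theorem 3

Fix a label tree, let $\mathbf z$ be optimal, and assume $\varepsilon<1$. Let $U$ be the right side of Lemma 3, without the factor $1+D\rho$ when it can be dropped. Appendix A.4 shows that $U\le B\min E$, on average over the shift or the random tree where there is one. It suffices to reach energy at most $(1+2\varepsilon)U$ and then rescale $\varepsilon$.

The analysis uses inequality (2) at most $n_0=(D+1)N\nu$ times, where $\nu$ is the number of tree nodes. Given a parameter $\Lambda>0$, we change every fusion in two ways:

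- cap each unary term and each weighted clique term at $2\Lambda$;
- accept a move only if it lowers the capped energy by more than $\varepsilon\Lambda/n_0$.

The capped energy still has the form required by [16]. Each fusion now accepts at most $2(N+|\mathcal C|)n_0/\varepsilon$ moves. There are $n^{O(D)}$ fusions, each with $n^{O(D)}$ proposals.

Inequality (2) holds for the capped energy, with an additive error of $\varepsilon\Lambda/n_0$. Capping can only lower the leaf sum. The output therefore has capped energy at most $U+\varepsilon\Lambda$. If $U\le\Lambda$, this is less than $2\Lambda$. All terms are non-negative, so none of them reaches the cap, and $E(\hat{\mathbf x})\le U+\varepsilon\Lambda$.

Let $\mu$ be a positive lower bound on all nonzero terms of $E$. Try $\Lambda=\mu/2,\mu,2\mu,\dots$ until $\Lambda$ exceeds an upper bound on $E$, and keep the best output. Both bounds can be read from the input, and there are polynomially many trials.

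If $U$ exceeds every value tried, any output suffices. Otherwise consider the first value with $\Lambda\ge U$. If $\Lambda=\mu/2$, the output has energy below $\mu$, and hence zero. In all other cases $\Lambda\le2U$, and the energy is at most $(1+2\varepsilon)U$. ∎

### A.6. Proofs of Proposition 1 and Theorem 4

We use two results from graph theory.

- A graph of average degree at least $4b$ has a $b$-connected subgraph [19].
- In a $10m$-connected graph, any $m$ pairs formed from $2m$ distinct vertices can be joined by vertex-disjoint paths [27].

**Proposition 1.** Suppose that the class omits a hypergraph $H_0$ with $m$ incidences and with $h$ variables and cliques in total. Put $b=h+10m$. We show that every hypergraph of density at least $2b$ has $H_0$ as a minor. It follows that $\nabla<2b$ throughout the class.

The incidence graph of such a hypergraph has a $b$-connected subgraph $G$. This subgraph is bipartite with minimum degree at least $b$, so each side has at least $b$ vertices. Represent the variables and cliques of $H_0$ by distinct vertices of $G$ of the same type.

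For every incidence of $H_0$, choose one neighbor of each of its two representatives. Since $b\ge h+2m$, we can choose these $2m$ neighbors to be distinct from each other and from the representatives. Removing the representatives leaves a $10m$-connected graph, in which we join the $m$ pairs of neighbors by disjoint paths.

This gives a subdivision of the incidence graph of $H_0$. Delete all variables, cliques and incidences outside it. Then contract every clique that is an interior vertex of a subdividing path. Each path becomes a single incidence, and the result is $H_0$. ∎

**Theorem 4.** Part 1 follows from Proposition 1 and Theorem 3.

For part 2, consider a $k$-uniform hypergraph in which each variable has a list of allowed labels from $\{1,\dots,k\}$. Under the Unique Games Conjecture, it is NP-hard to approximate the minimum number of non-monochromatic cliques within $k-1-\varepsilon$, for every $k\ge3$ and $\varepsilon>0$ [23]. Lists can be encoded by unary potentials that are either zero or sufficiently large. Since $k$ is arbitrary, no constant factor is possible for the $P^n$ Potts model. That model is a special case of the other two, obtained from a star and from $T=1$ respectively. ∎

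### A.7. Proof of Theorem 5

We construct a region system that is sparse for $D=2$ and satisfies

$$\sum_cw_c\,s(c)\le(1+2K)\sum_cw_c\,u(\mathbf z_c).\tag{6}$$

Using (6) in place of (4) in Appendices A.4 and A.5 then proves the stated bounds.

**The regions.** Say that a non-root node $q$ *dominates* a superpixel $S$ if $\mathrm{out}(S\cap\mathcal V^q)>\mathrm{out}(S)/2$. The root dominates every superpixel. If $q$ dominates $S$, so does its parent.

The *outer region* of $q$ is the union of the sets $S\cap\mathcal V^q$ over the superpixels that $q$ dominates. For every other superpixel $S$, the set $S\cap\mathcal V^q$ is an *inner region* of $q$. After discarding empty sets, we have a region system.

**Sparsity.** Consider the regions of an antichain and a set $Y$ of their hubs. At most one node of the antichain dominates a given superpixel, so each superpixel meets at most one outer region.

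Call a pair $(R,c)$ with $c\in Y(R)$ *ordinary*, unless $R$ is an inner region and $c$ is its superpixel. Each hub belongs to at most two ordinary pairs. Each region belongs to at most one pair that is not ordinary. Therefore

$$\sum_R\max(|Y(R)|-1,\,0)\le2|Y|.$$

This implies (S1). It also shows that at most $2|Y|$ regions have $|Y(R)|\ge2$, which implies (S2).

**Splitting costs.** Each set $S\cap\mathcal V^q$ lies in a single region of $q$. Hence $s(c)=u(\mathbf z_c)$ for every superpixel and for every edge inside a superpixel.

Now let $c$ be an edge between two superpixels with $s(c)\ne u(\mathbf z_c)$. Then $c$ is split at a node $p$, although both its ends lie in $\mathcal V^q$ for one child $q$. Both ends lie in the outer region of $p$, so $p$ dominates both superpixels. The child $q$ fails to dominate at least one of them.

Call a pair $(S,q)$ *critical* if the parent $p(q)$ dominates $S$ and $q$ does not. We have shown that

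$$\sum_cw_cs(c)-\sum_cw_cu(\mathbf z_c)\le\sum_{(S,q)\text{ critical}}\Delta_{p(q)}\,\mathrm{out}(S\cap\mathcal V^q)\le K\sum_{(S,q)\text{ critical}}\Delta_{p(q)}\,\mathrm{cut}(S\cap\mathcal V^q).$$

The second inequality uses Definition 2 and $\mathrm{out}(S\cap\mathcal V^q)\le\mathrm{out}(S)/2$.

An edge $c$ counted in $\mathrm{cut}(S\cap\mathcal V^q)$ has exactly one end in $\mathcal V^q$, so $u(\mathbf z_c)\ge\Delta_{p(q)}$. For a fixed $S$, the critical nodes $q$ form an antichain, so each edge is counted at most twice. This proves (6).

**Rectangles.** First take unit edge weights and an $a\times b$ superpixel $S$ with $a\le b\le\lambda a$. Let $A\subseteq S$ and $x=\mathrm{cut}(A)$.

If $x\ge a$, the smaller of $\mathrm{out}(A)$ and $\mathrm{out}(S\setminus A)$ is at most $a+b\le(1+\lambda)x$.

If $x<a$, some row and some column of $S$ contain no cut edge. All such rows and columns lie on the same side of the cut, say in $S\setminus A$. Every edge from $A$ to the outside of $S$ then extends one of the at most $x$ remaining rows and columns. Hence $\mathrm{out}(A)\le2x$.

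Edge weights in $[1,W]$ change the ratio by a factor of at most $W$. ∎
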